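\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\W}{W^{(\lambda)}}
\newcommand{\nl}[1]{\|#1\|_{(\lambda)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}

\title{Minimum robust Wasserstein estimation:\\ parametric rates and limit laws without moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust Wasserstein distance $\W$ is the optimal transportation cost for a ground distance truncated at $2\lambda$. Ma, Liu, La Vecchia and Lerasle proved that the associated minimum distance estimators are consistent without moment assumptions. Their error bound deteriorates when the tails are heavy, when $\lambda$ is small, and when $\lambda$ is large and outliers are present. We show that the estimators do much better than this bound. First, we prove a local error bound on any Polish space, which removes the effect of the tails. Second, for regular models on the line with a fraction $\eps$ of outliers, we obtain the optimal rate $n^{-1/2}+\eps$ in finite samples, simultaneously for all $\lambda$ bounded away from zero. Third, we identify the limit law for fixed $\lambda$, including cases where the distance itself converges more slowly than $n^{-1/2}$. Fourth, for smooth densities we prove the optimal rate for every sequence $\lambda\gg n^{-1/2}\log n$, and asymptotic normality when in addition $\lambda\to0$. Fifth, for location models we show that a small $\lambda$ gives the optimal rate and asymptotic normality in every dimension.
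\end{abstract}

\section{Introduction}

\subsection{Related literature}

Estimators that minimize a Wasserstein distance between the sample and a model were studied in \cite{BBR} and \cite{BJGR}. For $W_1$ on the line, \cite{BJGR} obtain the rate $n^{-1/2}$ and a limit law. They use the method of \cite{P80}, which requires the empirical process to converge in the norm being minimized. For $W_1$ this means $\int\sqrt{F(1-F)}<\infty$, a condition stronger than finite variance. In higher dimensions, parametric rates are known for sliced and smoothed distances \cite{NDSB,GGK}.

Robust versions of optimal transportation were proposed in \cite{MGSSY} and \cite{NGC}; see \cite{JPBP} for a recent variant aimed at simulation based inference. Our starting point is the work of Ma, Liu, La Vecchia and Lerasle \cite{MLLL} on the truncated cost of \cite{MGSSY}. They introduce the minimum robust Wasserstein estimator (MRWE) and its simulation based version, the minimum expected robust Wasserstein estimator (MERWE). Their main statistical result, Th.~4.4 and Th.~4.7, is that both are consistent.

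To quantify the error, \cite{MLLL} use the triangle inequality. In a well specified model it reads
\begin{equation}\label{eq:triangle}
\W(\mu_{\hat\theta},\mu)\le 2\W(\hat\mu_n,\mu).
\end{equation}
Their Th.~3.9 and Th.~3.10 bound the deviations and the mean of the right side. For a regular model with compact support on the line, the resulting error in the parameter is of order
\begin{equation}\label{eq:old}
\{n(\lambda\wedge1)\}^{-1/2}+(\lambda\vee1)\,\eps .
\end{equation}

Very precise results on empirical transportation costs are now available; see e.g.\ \cite{FG,BL,DFM,AGGT}. They cannot turn \eqref{eq:triangle} into a parametric rate for heavy tails. By \cite{GZ}, bounded Lipschitz functions on the line form a Donsker class if and only if $\sum_j\sqrt{\mu[j,j+1)}<\infty$, and this fails for the Cauchy law. Moreover, any mass at distance more than $2\lambda$ from the sample costs $2\lambda$ to transport. For fixed $\lambda$ and a symmetric $\alpha$-stable law, $\alpha<2$, this gives
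\[
\E\,\W(\hat\mu_n,\mu)\ge2\lambda\int\big(1-\mu[y-2\lambda,y+2\lambda]\big)^n\,d\mu(y)\ge c\,n^{-\alpha/(1+\alpha)} .
\]
The experiments of \cite{MLLL} include the Cauchy law and the case $\alpha=1/2$, where \eqref{eq:triangle} yields at best $n^{-1/3}$.

\subsection{Our contributions}

We strengthen the consistency theorems of \cite{MLLL} to optimal rates and limit laws, for the same estimators.

Our main results, Th.~\ref{th:line} and Th.~\ref{th:main}, concern regular models on the line. They replace \eqref{eq:old} by
\[
n^{-1/2}+\eps\qquad\text{for every }\lambda\gg n^{-1/2}\log n ,
\]
and they cover the location models of all symmetric stable laws. Other minimum distance estimators are known to attain this rate \cite{DL}. What is unusual here is that the rate is attained while the distance being minimized converges more slowly, possibly by a power of $n$. We also give the limit law for fixed $\lambda$, and a Gaussian limit for $\lambda\to0$ whose covariance is explicit up to one universal constant. To our knowledge, no parametric rate under heavy tails and no limit law was known for the MRWE.

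In dimension $d\ge2$ we prove two further results. For fixed $\lambda$, the rate known for compact supports holds for all tails (Corollary~\ref{cor:rd}); we do not claim that this rate is optimal. For location models and small $\lambda$, the rate is $n^{-1/2}+\eps$ (Th.~\ref{th:loc}).

Instead of \eqref{eq:triangle}, we use the fact that an optimal potential for a truncated cost can be modified locally. All proofs are in the Appendix.

\section{Robust Wasserstein distance $\W$}

\subsection{Key notions}

Let $(\mathcal X,\mathrm d)$ be a Polish space, and let $\cL_\lambda$ be the set of $1$-Lipschitz functions with values in $[-\lambda,\lambda]$. For a finite signed measure $\xi$, put
\[
\nl{\xi}=\max_{\psi\in\cL_\lambda}\int\psi\,d\xi .
\]
This is a norm, and $\nl\xi\le\lambda|\xi|(\mathcal X)$. By duality \cite[Th.~2.1]{MLLL}, the optimal transportation cost for $\min(\mathrm d,2\lambda)$ is $\W(\mu,\nu)=\nl{\mu-\nu}$. We write $\one_B\xi$ for the restriction of $\xi$ to $B$. On $\R^d$ the ground distance is Euclidean. On $\R$, the distribution function of $\xi$ is $x\mapsto\xi(-\infty,x]$.

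\subsection{Some localization properties}

The triangle inequality gives $\nl{\xi+\eta}-\nl\xi\ge\nl\eta-2\nl\xi$. Our first lemma keeps only the part of $\xi$ that lies near the bulk of $\eta$.

\begin{lemma}\label{lem:glue}
Let $A\subset B$ be Borel sets with $\mathrm d(A,B^c)\ge2\lambda$. For all finite signed measures $\xi$ and $\eta$,
\[
\nl{\xi+\eta}-\nl\xi\ge\nl\eta-2\lambda|\eta|(A^c)-2\nl{\one_B\xi}.
\]
\end{lemma}

On the line there is a version whose constants do not grow with $\lambda$.

\begin{lemma}\label{lem:large}
Let $\xi$ and $\eta$ be finite signed measures on $\R$ of total mass zero, with distribution functions $H$ and $\Gamma$, where $\Gamma$ is integrable. If $\lambda\ge R>0$, then
\[
\nl{\xi+\eta}-\nl\xi\ge\int_{|x|\le R}|\Gamma|-\int_{|x|>R}|\Gamma|-10R\|H\|_\infty .
\]
\end{lemma}

\section{Inference via minimum $\W$ estimation}

\subsection{Estimation method}

Consider a model $\{\mu_\theta:\theta\in\Theta\}$ with $\Theta\subset\R^{d_\theta}$, and let $\mu=\mu_{\theta_0}$. We use the $O\cup I$ framework of \cite{MLLL}. The inliers $(X_i)_{i\in I}$ are i.i.d.\ with law $\mu$. The outliers $(X_i)_{i\in O}$ are arbitrary and, unless stated otherwise, may depend on the inliers. We put $N=|I|$ and $\eps=|O|/n$, and we assume $\eps\le1/2$. The empirical measures of the whole sample, the inliers and the outliers are $\hat\mu_n$, $\hat\mu^{(I)}_n$ and $\hat\mu^{(O)}_n$.

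Let $\hat\mu_{\theta,m}$ be the empirical measure of $m$ independent draws from $\mu_\theta$, and let $\E_m$ denote expectation over these draws. The MRWE and the MERWE are any measurable choices of
\[
\hat\theta^\lambda_n\in\operatorname*{argmin}_{\theta\in\Theta}\W(\hat\mu_n,\mu_\theta),\qquad
\hat\theta^\lambda_{n,m}\in\operatorname*{argmin}_{\theta\in\Theta}\E_m\W(\hat\mu_n,\hat\mu_{\theta,m}).
\]
We treat the MRWE as the case $m=\infty$, with $\hat\mu_{\theta,\infty}=\mu_\theta$. Constants $c,C>0$ may depend on the model and on $\theta_0$, and may change from line to line.

\subsection{Statistical guarantees}

We begin with a local version of \eqref{eq:triangle}, valid for any model.

\begin{theorem}[Local error bound]\label{th:local}
Let $A,B$ be as in Lemma~\ref{lem:glue}, let $1\le m\le\infty$, and write $\hat\theta=\hat\theta^\lambda_{n,m}$. Then
\[
\W(\mu_{\hat\theta},\mu)\le2\lambda|\mu_{\hat\theta}-\mu|(A^c)+2\nl{\one_B(\hat\mu_n-\mu)}+2\E_m\nl{\one_B(\hat\mu_{\theta_0,m}-\mu)} .
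\]
\end{theorem}

Under the following assumption, the first term on the right can be absorbed into the left side.

\begin{assumption}\label{as:reg}
The set $\Theta$ is compact and $\theta_0$ is an interior point. The map $\theta\mapsto\mu_\theta$ is injective and continuous in total variation. There is a vector $\dot\mu$ of linearly independent finite signed measures such that
\begin{equation}\label{eq:diff}
|\mu_\theta-\mu-(\theta-\theta_0)\cdot\dot\mu|(\mathcal X)=o(|\theta-\theta_0|).
\end{equation}
\end{assumption}

The last condition follows from differentiability in quadratic mean with nonsingular Fisher information. It involves no moments.

\begin{corollary}\label{cor:rd}
Let $\mathcal X=\R^d$, fix $\lambda>0$, and let Assumption~\ref{as:reg} hold. Put $r_1(n)=n^{-1/2}$, $r_2(n)=(\log(2n)/n)^{1/2}$, and $r_d(n)=n^{-1/d}$ for $d\ge3$. For every $t>0$, with probability at least $1-e^{-t}$,
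\[
|\hat\theta^\lambda_{n,m}-\theta_0|\le C_\lambda\big\{r_d(n\wedge m)+\sqrt{t/n}+\eps\big\}.
\]
\end{corollary}

Now let $\mathcal X=\R$. We write $F_\theta$, $F$, $\hat F_n$ and $\dot F$ for the distribution functions of $\mu_\theta$, $\mu$, $\hat\mu_n$ and $\dot\mu$. The next assumption is used only for unbounded $\lambda$.

\begin{assumption}\label{as:large}
There is $R>0$ such that $\int_{|x|>R}|F_\theta-F|\le\frac13\int|F_\theta-F|<\infty$ for all $\theta\in\Theta$.
\end{assumption}

Every location model with compact $\Theta$ satisfies it. Indeed, the full integral equals $|\theta-\theta_0|$, and the integral over $|x|>R$ is at most $|\theta-\theta_0|\,\mu\{|x|\ge R-\operatorname{diam}\Theta\}$.

\begin{theorem}[Parametric rate of MRWE and MERWE]\label{th:line}
Let Assumptions~\ref{as:reg} and \ref{as:large} hold and let $\lambda_0>0$. There is $C$, depending also on $\lambda_0$, such that for every sample, every $1\le m\le\infty$ and every $\lambda\ge\lambda_0$,
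\[
|\hat\theta^\lambda_{n,m}-\theta_0|\le C\big(\|\hat F_n-F\|_\infty+m^{-1/2}\big).
\]
Consequently, for every $t>0$, with probability at least $1-2e^{-t}$,
\[
\sup_{\lambda\ge\lambda_0}|\hat\theta^\lambda_{n,m}-\theta_0|\le C\big(\sqrt{t/n}+\eps+m^{-1/2}\big).
\]
Without Assumption~\ref{as:large}, the same holds for $\lambda$ in any compact subset of $(0,\infty)$.
\end{theorem}

We make three comments. (i) In models that are differentiable in quadratic mean, no estimator improves on either term of $n^{-1/2}+\eps$ in the local minimax sense; see \cite[Ch.~8]{vdV} and \cite{CGR}. (ii) The bound is simultaneous in $\lambda$, so it covers every data driven choice $\lambda\ge\lambda_0$. (iii) The contamination term has no factor $\lambda$, in contrast with \eqref{eq:old}.

We turn to the limit law. Under heavy tails the rescaled criterion diverges, so we work with differences. For a bounded Borel function $H$ and $h\in\R^{d_\theta}$, put
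\[
T_R(H)=\sup_{\psi\in\cL_\lambda}\Big\{\big[\psi H\big]_{-R}^{R}-\int_{-R}^R\psi'H\Big\},\qquad
M^H_R(h)=T_R(H-h\cdot\dot F)-T_R(H).
\]

\begin{theorem}[Limit law of MRWE]\label{th:limit}
Let $\mathcal X=\R$, fix $\lambda>0$, and suppose that Assumption~\ref{as:reg} holds and $\sqrt n\,\eps\to0$. Let $\mathbb B$ be a Brownian bridge. Then $M=\lim_{R\to\infty}M_R^{\mathbb B\circ F}$ exists almost surely and is convex and coercive. Moreover,
\[
\sqrt n\,\big\{\W(\hat\mu_n,\mu_{\theta_0+h/\sqrt n})-\W(\hat\mu_n,\mu)\big\}\Rightarrow M(h)
\]
for the topology of locally uniform convergence in $h$. If $M$ has almost surely a unique minimizer, then $\sqrt n(\hat\theta_n^\lambda-\theta_0)\Rightarrow\operatorname{argmin}M$.
\end{theorem}

\section{Choice of $\lambda$}

We now let $\lambda=\lambda_n$ depend on $n$. When $\lambda\to0$, even Th.~\ref{th:local} gives only the rate $(n\lambda)^{-1/2}+\eps$. To go further we need a smooth density $f$ on the line. Let
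\[
D_r=\big\{x:\ f(x)>0,\ \tfrac12f(x)\le f(y)\le2f(x)\text{ whenever }|y-x|\le r\big\}.
\]

\begin{assumption}\label{as:smooth}
The measures $\mu$ and $\dot\mu$ have continuous densities $f$ and $\dot f$, with $f$ bounded and $|\dot f|\le C\sqrt f$. The remainder in \eqref{eq:diff} is $O(|\theta-\theta_0|^2)$. Finally, with the convention $0/0=0$,
\[
\int|\dot f|/\sqrt f<\infty,\qquad\int_{D_r^c}|\dot f|=O(r)\quad\text{as }r\to0 .
\]
\end{assumption}

This holds for the Gaussian location-scale model. It also holds for the location models of all Student laws and all symmetric stable laws with $\alpha<2$, since there $|f'|\le Cf/(1+|x|)$ and $f''$ is integrable. Define
\[
J=\int\dot f\dot f^{\top}/\sqrt f,\qquad K=\int\dot f\dot f^{\top},\qquad q=\int\dot f\sqrt f .
\]
These are finite, and $J$ is positive definite by linear independence.

\begin{theorem}[Parametric rate and asymptotic normality of MRWE]\label{th:main}
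Let Assumptions~\ref{as:reg} and \ref{as:smooth} hold, and also Assumption~\ref{as:large} if $(\lambda_n)$ is unbounded. Suppose that the outliers are independent of the inliers and that $\sqrt n\,\lambda_n/\log n\to\infty$. Then
\[
\hat\theta_n^{\lambda_n}-\theta_0=O_P(n^{-1/2}+\eps).
\]
There is a universal constant $\varrho\ge1$ such that, if in addition $\lambda_n\to0$ and $\sqrt n\,\eps\to0$, then
\[
\sqrt n\,(\hat\theta_n^{\lambda_n}-\theta_0)\Rightarrow\mathcal N\big(0,\ J^{-1}(\varrho K-qq^\top)J^{-1}\big).
\]
\end{theorem}

Near the lower end of this range of $\lambda$, the bound \eqref{eq:old} is of order $n^{-1/4}$ up to logarithms, so Th.~\ref{th:main} doubles the exponent. The limit covariance does not depend on the speed of $\lambda_n$. With $\varrho$ replaced by $1$, it is the covariance of the density power divergence estimator of \cite{BHHJ} with exponent $1/2$. The proof defines $\varrho$ through a functional of Brownian motion; we do not evaluate it.

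For location models we can take $\lambda$ much smaller, and then the dimension does not affect the rate.

\begin{theorem}[Location models in any dimension]\label{th:loc}
Let $\mu_\theta$ have density $f(\cdot-\theta)$ on $\R^d$, where $f$ and its derivatives up to order three are bounded. Let $\Theta$ be compact, with $\theta_0$ in its interior. Suppose that $n^{3/2}\lambda_n^d\to0$, or that $f$ is even and $n\lambda_n^d\to0$. There is $\eps_0>0$ such that, for $\eps\le\eps_0$,
\[
\hat\theta^{\lambda_n}_n-\theta_0=O_P(n^{-1/2}+\eps).
\]
If $\sqrt n\,\eps\to0$, then
\[
\sqrt n\,(\hat\theta^{\lambda_n}_n-\theta_0)=-\Big(\int\nabla f\,\nabla f^\top\Big)^{-1}\frac1{\sqrt n}\sum_{i\in I}\nabla f(X_i-\theta_0)+o_P(1).
\]
\end{theorem}

In this regime the MRWE is asymptotically normal with a bounded influence function, namely that of the estimator of \cite{BHHJ} with exponent $1$.

For general models some lower bound on $\lambda_n$ is necessary. In the model $\mathcal N(0,\theta^2)$ with $n\lambda_n\to0$ and no outliers, the proof of Th.~\ref{th:loc} shows that the MRWE converges to the maximizer of $\int f_\theta f_{\theta_0}$, which is the smallest scale in $\Theta$. We do not prove that the threshold $n^{-1/2}\log n$ in Th.~\ref{th:main} is optimal.

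\appendix
\section{Appendix}

Appendix~\ref{app:pot} studies optimal potentials for Brownian noise, which we need for Th.~\ref{th:main}. Appendix~\ref{app:proofs} proves the results of the main text in the order in which they were stated.

\subsection{Optimal potentials on the line}\label{app:pot}

In this subsection $\lambda=1$. Let $H$ be a bounded Borel function on a compact interval. We call $\psi\in\cL_1$ \emph{$H$-optimal} on the interval if it minimizes $\int\psi'H$ among the functions in $\cL_1$ with the same endpoint values. This property passes to subintervals. If $H$ is the distribution function of $\xi$, integration by parts shows that every maximizer in $\|\xi\|_{(1)}$ is $H$-optimal on every compact interval.

We use contacts with the level $1$ to decouple distant regions. A similar renewal idea appears in the study of the Brownian taut string \cite{Sch}.

\begin{lemma}\label{lem:det}
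(a) If $\psi$ is $H$-optimal on $[0,7]$ and $\inf_{[4,7]}H>\sup_{[0,3]}H$, then $\max_{[0,7]}\psi=1$.

(b) Let $\psi$ be $H$-optimal and $\tilde\psi$ be $\tilde H$-optimal on $[a,b]$, with $\osc_{[a,b]}(H-\tilde H)\le\delta$. If $\psi-\tilde\psi$ has a zero in $[a,x]$ and a zero in $[x,b]$, then
\[
|\psi(x)-\tilde\psi(x)|\le2\sup_{y\in\R}\Leb\{t\in[a,b]:|H(t)-y|\le\delta\}.
\]
\end{lemma}

\begin{proof}
(a) The nonnegative functions $(1-\psi')\one_{[0,3]}$ and $(1+\psi')\one_{[4,7]}$ have integrals at least $1$. Normalize them to probability densities $p_1$ and $p_2$, and put $v(x)=\int_0^x(p_1-p_2)\ge0$. If $\max\psi<1$, then $\psi+tv\in\cL_1$ for small $t>0$, with the same endpoint values. Since $\int v'H<0$, this contradicts optimality.

(b) Put $w=\psi-\tilde\psi$ and suppose $w(x)>0$. Let $(a',b')$ be the component of $\{w>0\}$ that contains $x$. Since $w(a')=w(b')=0$ and $|w'|\le2$, each of the sets
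\[
E_1=\{t\in(a',x):w'(t)>0\},\qquad E_2=\{t\in(x,b'):w'(t)<0\}
\]
has measure at least $w(x)/2$. Choose compact sets $E_i'\subset E_i$ of positive measure. Let $p_i$ be the probability density proportional to $|w'|\one_{E_i'}$, and put $v=\int_a^{\cdot}(p_1-p_2)$. Then $v\ge0$, and $v$ has compact support in $(a',b')$.

For small $t>0$, the functions $\psi-tv$ and $\tilde\psi+tv$ lie between $\tilde\psi$ and $\psi$, and their derivatives lie between $\tilde\psi'$ and $\psi'$. They are therefore admissible, and optimality gives $\int v'H\le0\le\int v'\tilde H$. These two integrals differ by at most $\delta$, so $|\int p_1H-\int p_2H|\le\delta$. Fix $E_2'$ and set $y=\int p_2H$. Since $E_1'$ is arbitrary, $|H-y|\le\delta$ almost everywhere on $E_1$, which proves the bound.

If $w(x)<0$, apply the same construction to $-w$. It gives $\int v'\tilde H\le0\le\int v'H$, and the rest is unchanged.
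\end{proof}

For continuous $H$ and $j\ge1$, consider the $H$-optimal functions on $[-7j,7j]$ that vanish at both endpoints. They form a nonempty compact set for the uniform norm. We use the lattice argument of \cite{Top}. Suppose that $\psi$ is such a function for $H$ and $\tilde\psi$ is one for $H+G$, with $G$ continuous and nondecreasing. Put $v=(\psi-\tilde\psi)_+$. Comparing $\psi$ with $\psi-v=\psi\wedge\tilde\psi$ gives $\int v'H\le0$, and $\int v'G=-\int v\,dG\le0$. Hence $\tilde\psi+v=\psi\vee\tilde\psi$ is optimal for $H+G$.

Taking $G=0$ shows that there is a largest optimal function. Let $P_j(H)$ be its value at $0$. Put $P_0=0$, $Q_j=P_j-P_{j-1}$ and $P=\limsup_jP_j$. The functional $P_j$ is upper semicontinuous, depends only on the increments of $H$ on $[-7j,7j]$, and has two further properties.
\begin{itemize}
\item[(P1)] $P_j(H+G)\ge P_j(H)$ whenever $G$ is continuous and nondecreasing.
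\item[(P2)] If all level sets of $H$ are Lebesgue null, the optimal function is unique, by Lemma~\ref{lem:det}(b) with $\delta=0$. In this case $P_j(-H)=-P_j(H)$, and by compactness $P_j$ is continuous at $H$ for the uniform norm.
\end{itemize}

Let $\beta$ be a two-sided Brownian motion. We call a process \emph{standard} if it has the form $U(t)=\int_0^t\sigma\,d\beta+\int_0^tb$, where $\sigma$ and $b$ are deterministic, $\frac12\le\sigma^2\le2$ and $|b|\le1$.

\begin{lemma}\label{lem:decay}
Let $U$ be standard on $[-7k,7k]$. The following bounds hold with universal constants.

(a) $\|Q_j(U)\|_{L^2}\le Ce^{-cj}$ for $1\le j\le k$.

(b) There are nonnegative functionals $Y_0,\dots,Y_k$ of the path, with $\E Y_0(U)\le Ce^{-ck}$ and $\E Y_j(U)\le Ce^{-cj}$ for $j\ge1$, such that almost surely the following holds. For every bounded Borel $\tilde U$ and every $\tilde U$-optimal $\psi$ on $[-7k,7k]$,
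\[
|\psi(0)-P_k(U)|\le Y_0(U)+\sum_{j=1}^kY_j(U)\min(1,\delta_j),\qquad\delta_j=\osc_{[-7j,7j]}(\tilde U-U).
\]
\end{lemma}

\begin{proof}
Put
\[
L_j=\sup_{y\in\R,\ \delta>0}\delta^{-1}\Leb\{|t|\le7j:|U(t)-y|\le\delta\}.
\]
The maximal local time of Brownian motion on a bounded interval has all moments \cite[Ch.~XI]{RY}. By a time change, the Cameron--Martin formula and the Cauchy--Schwarz inequality, the analogue of $L_j$ on a unit interval has bounded $L^2$ norm. Summing over unit intervals gives $\|L_j\|_{L^2}\le Cj$. In particular, the level sets of $U$ are almost surely all null.

Call the block $[7i,7i+7]$ \emph{good} if
\[
\inf_{[7i+4,7i+7]}U-\sup_{[7i,7i+3]}U>1 .
\]
These events are independent. Each has probability at least $c$, because it is implied by a large increment on $[7i+3,7i+4]$ together with bounded oscillations on the two adjacent intervals. Let $\tau$ be the least $j\le k$ such that both $[-7j,0]$ and $[0,7j]$ contain a good block, with $\tau=\infty$ if there is none. Then $\mathbb P(\tau>j)\le Ce^{-cj}$ for $j\le k$.

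By Lemma~\ref{lem:det}(a), any two $U$-optimal functions both reach $1$ in a good block, so their difference has a zero there. Lemma~\ref{lem:det}(b) with $\delta=0$ then gives $Q_j(U)=0$ on $\{\tau<j\}$. This proves (a).

Suppose $\tau=j$ and $\delta_j\le1$. Then Lemma~\ref{lem:det}(a) also applies to $\tilde U$ on the good blocks in $[-7j,7j]$, and Lemma~\ref{lem:det}(b) gives $|\psi(0)-P_k(U)|\le2L_j\delta_j$. In all cases this difference is at most $2$. So we may take $Y_0=2\cdot\one_{\{\tau>k\}}$ and $Y_j=(2+2L_j)\one_{\{\tau=j\}}$, and the Cauchy--Schwarz inequality bounds their means.
\end{proof}

\begin{lemma}\label{lem:kappa}
Let $\kappa_j=\E[Q_j(\beta)\{\beta(7j)-\beta(-7j)\}]$. Then $\kappa=\sum_{j\ge1}\kappa_j$ is finite and positive.
\end{lemma}

\begin{proof}
Write $\beta(S)$ for the increment of $\beta$ over an interval $S$. By Lemma~\ref{lem:decay}(a) and independence of increments, the series converges absolutely and
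\[
\kappa=\lim_j\E\big[P_j(\beta)\,\beta([-7j,7j])\big]=\lim_j\E\big[P(\beta)\,\beta([-7j,7j])\big].
\]
Condition on the increments over finitely many disjoint intervals. Raising one of them, with the Brownian bridges held fixed, adds a nondecreasing function to the path. By (P1), the conditional mean of $P(\beta)$ is nondecreasing in each increment. Hence $\E[P(\beta)\beta(S)]\ge0$ for every $S$, and $\kappa\ge0$.

Suppose $\kappa=0$. Then all these covariances vanish. A coordinatewise nondecreasing function of independent Gaussian variables that is uncorrelated with each of them is almost surely constant. By martingale convergence and (P2), $P(\beta)=\E P(\beta)=0$ almost surely. By stationarity, $P(\beta(t+\cdot))=0$ for all rational $t$.

Take a good block with further good blocks on both sides, and a $\beta$-optimal function $\psi$ on an interval containing all three. By Lemma~\ref{lem:det}, $\psi(t)=P(\beta(t+\cdot))$ on the middle block, so $\psi$ vanishes there. This contradicts Lemma~\ref{lem:det}(a).
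\end{proof}

\subsection{Proofs}\label{app:proofs}

\pf{Lemma~\ref{lem:glue}}
Let $\psi$ and $\phi$ be maximizers for $\xi$ and $\eta$. The function equal to $\phi$ on $A$ and to $\psi$ on $B^c$ is $1$-Lipschitz, because $\mathrm d(A,B^c)\ge2\lambda$. McShane's extension followed by truncation extends it to some $\tilde\psi\in\cL_\lambda$. Then
\[
\int\tilde\psi\,d\xi\ge\nl\xi-2\nl{\one_B\xi},\qquad\int\tilde\psi\,d\eta\ge\nl\eta-2\lambda|\eta|(A^c).
\]
Adding these inequalities proves the lemma. \qed

\pf{Lemma~\ref{lem:large}}
Let $\psi$ be a maximizer for $\xi$. We construct $\tilde\psi=\psi+v\in\cL_\lambda$. Let $\tilde\psi(0)$ be the point of $[R-\lambda,\lambda-R]$ closest to $\psi(0)$, and set $\tilde\psi'=-\operatorname{sign}\Gamma$ on $[-R,R]$. On this interval $|\tilde\psi|\le\lambda$ and the variation of $v$ is at most $4R$. Also $|v(\pm R)|\le3R$.

Outside $[-R,R]$ we use Skorokhod's reflection. If $v(R)\ge0$, put
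\[
v(x)=\min\Big\{v(R),\ \min_{[R,x]}(\lambda-\psi)\Big\},\qquad x\ge R .
\]
Then $v$ is nonnegative and nonincreasing, and $\psi\le\tilde\psi\le\lambda$. Let $R\le x<y$. Clearly $\tilde\psi(y)-\tilde\psi(x)\le y-x$. If $v(y)=v(x)$, the reverse Lipschitz bound is inherited from $\psi$. Otherwise $v(y)=\lambda-\psi(z)$ for some $z\in[x,y]$, and so $\tilde\psi(y)\ge\lambda-(y-z)\ge\tilde\psi(x)-(y-x)$. The case $v(R)<0$ and the half-line $x\le-R$ are symmetric.

The total variation of $v$ is at most $10R$, so $|\int v\,d\xi|=|\int v'H|\le10R\|H\|_\infty$. Moreover,
\[
\int\tilde\psi\,d\eta=-\int\tilde\psi'\Gamma\ge\int_{|x|\le R}|\Gamma|-\int_{|x|>R}|\Gamma| .
\]
Testing $\xi+\eta$ against $\tilde\psi$ completes the proof. \qed

\pf{Theorem~\ref{th:local}}
Fix the data, and put
\begin{equation}\label{eq:xieta}
\xi=\hat\mu_n-\hat\mu_{\theta_0,m},\qquad\eta=\hat\mu_{\theta_0,m}-\hat\mu_{\hat\theta,m}.
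\end{equation}
For any coupling of the two simulated samples, the definition of $\hat\theta$ gives $\E_m[\nl{\xi+\eta}-\nl\xi]\le0$. Couple the samples pair by pair with the maximal coupling. Then $\E_m|\eta|(A^c)\le|\mu_{\hat\theta}-\mu|(A^c)$. By Jensen's inequality, $\E_m\nl\eta\ge\W(\mu_{\hat\theta},\mu)$. The claim follows on taking expectations in Lemma~\ref{lem:glue}. \qed

\pf{Corollary~\ref{cor:rd}}
By Assumption~\ref{as:reg}, the set
\[
\mathcal K=\Big\{\frac{\mu_\theta-\mu}{|\theta-\theta_0|}:\theta\ne\theta_0\Big\}\cup\{u\cdot\dot\mu:|u|=1\}
\]
is compact in total variation and does not contain $0$. Hence $c_0=\min_{\eta\in\mathcal K}\|\eta\|_{(1)}>0$. Fix $\Lambda\ge1$. For $\lambda\le\Lambda$ we have $(\lambda/\Lambda)\cL_1\subset\cL_\lambda$, so $\nl\eta\ge c_0\lambda/\Lambda$ on $\mathcal K$. By compactness there is a ball $A$ with $|\eta|(A^c)\le c_0/(4\Lambda)$ on $\mathcal K$. Let $B$ be its $2\Lambda$-neighbourhood. For all $\lambda\le\Lambda$, Th.~\ref{th:local} now gives
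\begin{equation}\label{eq:basic}
|\hat\theta^\lambda_{n,m}-\theta_0|\le\frac{4\Lambda}{c_0\lambda}\Big\{\nl{\one_B(\hat\mu_n-\mu)}+\E_m\nl{\one_B(\hat\mu_{\theta_0,m}-\mu)}\Big\}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:out}
\nl{\one_B(\hat\mu_n-\mu)}\le\nl{\one_B(\hat\mu^{(I)}_n-\mu)}+2\lambda\eps .
\end{equation}

Map $B^c$ to a single point $z$ at distance $\lambda$ from $B$. For $\psi\in\cL_\lambda$, the function $\psi\one_B$ is $1$-Lipschitz on $B\cup\{z\}$. Thus the norm on the right of \eqref{eq:out} is at most the $W_1$ distance between a compactly supported law and its empirical measure. Its mean is at most $C_\lambda r_d(N)$, by \cite{FG} for $d\neq2$ and \cite{BL} for $d=2$. The same argument applies to the simulated sample. Finally, changing one inlier changes this norm by at most $2\lambda/N$, and the bounded differences inequality completes the proof. \qed

\pf{Theorem~\ref{th:line}}
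The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that, for an i.i.d.\ sample of size $l$, the uniform error of the empirical distribution function exceeds $u$ with probability at most $2e^{-2lu^2}$. So its mean is at most $Cm^{-1/2}$ for the simulated sample. Since $N\ge n/2$, we also have $\|\hat F_n-F\|_\infty\le\sqrt{t/n}+\eps$ with probability at least $1-2e^{-t}$. It remains to prove the deterministic bound.

Let $\lambda_0\le\lambda\le\Lambda$. If $\xi$ has distribution function $H$ and $B$ is a bounded interval, integration by parts gives
\begin{equation}\label{eq:ks}
\nl{\one_B\xi}\le(2\lambda+\Leb B)\|H\|_\infty .
\end{equation}
The bound then follows from \eqref{eq:basic}. This part does not use Assumption~\ref{as:large}.

Now let $\lambda\ge R$. Define $\xi$ and $\eta$ by \eqref{eq:xieta}, this time using the quantile coupling for each pair. The distribution function $\Gamma$ of $\eta$ then satisfies $\E_m|\Gamma(x)|=|F_{\hat\theta}(x)-F(x)|$. Lemma~\ref{lem:large} and Assumption~\ref{as:large} give
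\[
\tfrac13\int|F_{\hat\theta}-F|\le10R\big(\|\hat F_n-F\|_\infty+Cm^{-1/2}\big).
\]
Finally, $\int|F_{\hat\theta}-F|\ge\|\mu_{\hat\theta}-\mu\|_{(1)}\ge c_0|\hat\theta-\theta_0|$. \qed

\medskip
The next two proofs use the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT}. For each $n$, the inliers can be coupled with a Brownian bridge $\mathbb B$ so that, with probability tending to one,
\begin{equation}\label{eq:kmt}
\big\|\sqrt N(\hat F_n^{(I)}-F)-\mathbb B\circ F\big\|_\infty\le Cn^{-1/2}\log n ,
\end{equation}
where $\hat F^{(I)}_n$ is the distribution function of $\hat\mu_n^{(I)}$.

\pf{Theorem~\ref{th:limit}}
Let $\xi$ be a finite signed measure with distribution function $H$, and let $A=(-R,R]$. Then $T_R(H)=\nl{\one_A\xi}$, and
\[
0\le\nl{\one_A\xi}+\nl{\one_{A^c}\xi}-\nl\xi\le12\lambda\sup_{|x|\ge R}|H(x)| .
\]
To see the upper bound, let $\psi_1$ and $\psi_2$ be maximizers for $\one_A\xi$ and $\one_{A^c}\xi$. As in Lemma~\ref{lem:glue}, take $\tilde\psi\in\cL_\lambda$ equal to $\psi_1$ on $[-R,R]$ and to $\psi_2$ on $\{|x|\ge R+2\lambda\}$. Integration by parts bounds the integral of $\tilde\psi-\psi_2$ against $\xi$ over each half of $A^c$ by $6\lambda\sup_{|x|\ge R}|H|$.

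Apply this to $\xi$ and to $\xi-h\cdot\dot\mu$, and put $M^H(h)=\nl{\xi-h\cdot\dot\mu}-\nl\xi$. Since $\dot\mu$ has total mass zero, we obtain
\begin{equation}\label{eq:cut}
|M^H(h)-M^H_R(h)|\le C\lambda\Big(\sup_{|x|\ge R}|H(x)|+|h|\,|\dot\mu|\{|x|\ge R\}\Big).
\end{equation}
The function $M^H$ is convex. Lemma~\ref{lem:glue}, with the sets chosen for \eqref{eq:basic}, and \eqref{eq:ks} give $M^H(h)\ge c|h|-C\|H\|_\infty$.

The functional $T_R$ is Lipschitz for the uniform norm. The path $\mathbb B\circ F$ vanishes at $\pm\infty$, and it is a uniform limit of distribution functions of finite signed measures, as one sees by approximating $\mathbb B$ by polygons. Therefore \eqref{eq:cut} shows that $M_R^{\mathbb B\circ F}$ is Cauchy as $R\to\infty$, locally uniformly in $h$. Its limit $M$ inherits \eqref{eq:cut}, convexity and the coercive lower bound.

Now take $H=\sqrt n(\hat F_n-F)$. By \eqref{eq:kmt} and $\sqrt n\,\eps\to0$, we have $\|H-\mathbb B\circ F\|_\infty\to0$ in probability. Letting first $n\to\infty$ and then $R\to\infty$ in \eqref{eq:cut} shows that $M^H-M\to0$ in probability, locally uniformly. By \eqref{eq:diff}, the rescaled criterion differs from $M^H$ by $o(1)$, locally uniformly. Finally, $\sqrt n(\hat\theta_n^\lambda-\theta_0)$ is tight by Th.~\ref{th:line}, so the argmin theorem \cite[Ch.~5]{vdV} gives the last claim. \qed

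\pf{Theorem~\ref{th:main}}
Write $\lambda=\lambda_n$ and $\hat\theta=\hat\theta^{\lambda_n}_n$. By Th.~\ref{th:line} and a subsequence argument, we may assume $\lambda\to0$. We first obtain a preliminary rate. We then express the derivative of the criterion through the functionals $P_j$, expand it, and conclude by convexity.

\medskip\noindent\textbf{Step 1: A preliminary rate.}
Take $\Lambda=1$ in \eqref{eq:basic}, and split $B$ into $O(1/\lambda)$ intervals $S=(a,b]$ of length at most $\lambda$. For $\xi=\hat\mu^{(I)}_n-\mu$, integration by parts gives
\[
\E\nl{\one_S\xi}\le\lambda\E|\xi(S)|+\int_S\E|\xi(a,t]|\,dt\le2\lambda\sqrt{\mu(S)/N}.
\]
Summing over $S$ with the Cauchy--Schwarz inequality and using \eqref{eq:out}, we obtain
\begin{equation}\label{eq:prelim}
\hat\theta-\theta_0=O_P\big((n\lambda)^{-1/2}+\eps\big).
\end{equation}
This proves the theorem along subsequences on which $\eps\sqrt{n\lambda}$ is bounded away from zero. So assume $\eps\sqrt{n\lambda}\to0$, and let $a_n$ be any sequence such that
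\begin{equation}\label{eq:an}
a_n\ge1,\qquad a_n\sqrt\lambda\to0,\qquad\sqrt n\,\eps=o(a_n).
\end{equation}

We use the local parameter $h$ given by $\theta=\theta_0+a_n\sqrt N\,h/n$. Put
\[
\xi_n=\frac n{\sqrt N}(\hat\mu_n-\mu)=\sqrt N(\hat\mu^{(I)}_n-\mu)+\frac{|O|}{\sqrt N}(\hat\mu_n^{(O)}-\mu),\qquad
M_n(h)=\frac{\nl{\xi_n-a_nh\cdot\dot\mu}-\nl{\xi_n}}{a_n^2\lambda^{3/2}} .
\]
Fix $h$ and let $g=h\cdot\dot f$. For $s\in[0,1]$, let $\psi_s$ be a measurable choice of maximizer for $\xi_n-sa_nh\cdot\dot\mu$. The norm of this measure is convex in $s$, with subgradient $-a_n\int\psi_sg$. Hence $s\mapsto\int\psi_sg$ is nonincreasing, and
\begin{equation}\label{eq:env}
M_n(h)=-\frac1{a_n\lambda^{3/2}}\int_0^1\!\!\int\psi_s(x)g(x)\,dx\,ds .
\end{equation}

\medskip\noindent\textbf{Step 2: Reduction to Brownian noise.}
Let $V(x)=\int_{-\infty}^x\sqrt f\,d\beta$. The process $V-V(\infty)F$ has the law of $\mathbb B\circ F$, so we may assume that it is the process in \eqref{eq:kmt}. Put
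\[
H_s=V-V(\infty)F-sa_n\,h\cdot\dot F,\qquad k=\lceil\lambda^{-1/3}\rceil,\qquad D=D_{7k\lambda}.
\]
For a function $H$ and a point $x$ with $f(x)>0$, define the rescaled paths
\[
H^x(t)=\frac{H(x+\lambda t)-H(x)}{\sqrt{\lambda f(x)}},\qquad\beta_x(t)=\frac{\beta(x+\lambda t)-\beta(x)}{\sqrt\lambda}.
\]
For an integrable weight $w$, put $Z_n(w,H)=\lambda^{-1/2}\int_Dw(x)P_k(H^x)\,dx$. We claim that, for each $s$,
\begin{equation}\label{eq:reduce}
\lambda^{-3/2}\int\psi_sg=Z_n(g,H_s)+o_P(a_n).
\end{equation}

The contribution of $D^c$ is at most $\lambda^{-1/2}\int_{D^c}|g|=O(\lambda^{1/6})$. Let $x\in D$. For large $n$, uniformly in $x$, the process $(V-sa_nh\cdot\dot F)^x$ is standard on $[-7k,7k]$. Indeed, $\sigma^2(t)=f(x+\lambda t)/f(x)$, and the drift is $O(a_n\sqrt\lambda)$ because $|g|\le C\sqrt f$.

On an interval of length $p\le1/2$, the increments of a Brownian bridge have density at most $(1-p)^{-1/2}\le\sqrt2$ with respect to those of a Brownian motion. Since $f$ is bounded, $\mu[x-7k\lambda,x+7k\lambda]\le1/2$ for large $n$. Hence Lemma~\ref{lem:decay}(b) holds for $U=H_s^x$, with constants multiplied by $\sqrt2$.

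Let $\tilde H$ be the distribution function of $\xi_n-sa_nh\cdot\dot\mu$. The function $t\mapsto\psi_s(x+\lambda t)/\lambda$ is $\tilde H^x$-optimal. Put $\nu=|O|N^{-1/2}(\hat\mu_n^{(O)}+\mu)$. This measure has mass at most $C\sqrt n\,\eps$, and we may take it independent of $\beta$. On the event \eqref{eq:kmt},
\[
\osc_{[-7j,7j]}(\tilde H^x-H_s^x)\le\frac{Cn^{-1/2}\log n+\nu[x-7j\lambda,x+7j\lambda]}{\sqrt{\lambda f(x)}} .
\]
Therefore the expectation, restricted to this event, of $\lambda^{-1/2}\int_D|g(x)|\,|\psi_s(x)/\lambda-P_k(H^x_s)|\,dx$ is at most
\[
\frac{Ce^{-ck}}{\sqrt\lambda}+\frac{C\log n}{\sqrt n\,\lambda}\int\frac{|g|}{\sqrt f}+\frac C\lambda\sum_{j\ge1}e^{-cj}\,\E\int\nu[x-7j\lambda,x+7j\lambda]\,dx .
\]
The last integral equals $14j\lambda\,\nu(\R)$. The whole expression is thus $o(1)+O(\sqrt n\,\eps)=o(a_n)$, which proves \eqref{eq:reduce}.

\medskip\noindent\textbf{Step 3: Expansion in the drift.}
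Let $w$ be the positive or the negative part of $g$. Fix $s\in[0,1]$ and $z\in\R$, and put $\gamma_n=zf+sa_ng$ and $H=V-\int_{-\infty}^{\cdot}\gamma_n$. Then $|\gamma_n|\le Ca_n\sqrt f$, so $H^x$ is standard for $x\in D$ and large $n$. We claim that
\begin{equation}\label{eq:expand}
Z_n(w,H)=\lambda^{-1/2}\int w(x)P(\beta_x)\,dx-\kappa\int\frac{w\gamma_n}{\sqrt f}+o_P(a_n).
\end{equation}

We begin with the fluctuations. Suppose that each random variable $\Delta(x)$ depends only on the increments of $\beta$ in $[x-7j\lambda,x+7j\lambda]$. Values at distance more than $14j\lambda$ are then independent, so
\begin{equation}\label{eq:var}
\operatorname{Var}\Big(\lambda^{-1/2}\int w\Delta\Big)\le28j\int w(x)^2\,\E\Delta(x)^2\,dx .
\end{equation}
Apply this to $\Delta_j(x)=\one_{\{x\in D,\,j\le k\}}Q_j(H^x)-Q_j(\beta_x)$. By Lemma~\ref{lem:decay}(a), $\E\Delta_j(x)^2\le Ce^{-cj}$. Fix $j$ and a point $x$ with $f(x)>0$. Then $x\in D$ for large $n$, and $H^x-\beta_x\to0$ in probability, uniformly on $[-7j,7j]$. Since $\beta_x$ is a Brownian motion, (P2) gives $\E\Delta_j(x)^2\to0$. As $w\in L^2$, dominated convergence in $x$ and then in $j$ shows that the variance of
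\[
Z_n(w,H)-\lambda^{-1/2}\int w(x)P(\beta_x)\,dx=\sum_{j\ge1}\lambda^{-1/2}\int w\Delta_j
\]
tends to zero.

We turn to the mean. By (P2) and symmetry, $\E P(\beta_x)=0$ and $\E Q_j(V^x)=0$. The path $H^x$ is obtained from $V^x$ by adding to $\beta_x$ the drift
\[
\phi(t)=-\sqrt\lambda\,(\gamma_n/\sqrt f)(x+\lambda t).
\]
Put $U_u=(1-u)V^x+uH^x$, which is standard for $0\le u\le1$. Differentiating the Cameron--Martin formula in $u$ gives, for $x\in D$ and $j\le k$,
\[
\E Q_j(H^x)=\int_0^1\E\Big[Q_j(U_u)\int_{-7j}^{7j}\phi\,d\beta_x\Big]du .
\]
By Lemma~\ref{lem:decay}(a), its absolute value is at most $Ca_n\sqrt{\lambda j}\,e^{-cj}$. For fixed $j$ and $x$, we have $Q_j(U_u)-Q_j(\beta_x)\to0$ in $L^2$ as above. By continuity of $f$ and $g$, it follows that
\[
\lambda^{-1/2}\,\E Q_j(H^x)=-\kappa_j\,\gamma_n(x)/\sqrt{f(x)}+o(a_n).
\]
Since $w\in L^1$, dominated convergence now proves \eqref{eq:expand}.

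By (P1), $Z_n(w,H)$ is nonincreasing in $z$. The main terms on the right of \eqref{eq:expand} are affine in $z$, with a slope that does not depend on $n$. Comparison with a finite grid shows that \eqref{eq:expand} holds uniformly for $z$ in compact sets. We may therefore substitute the standard normal variable $z=V(\infty)$. Subtracting the expansions for the two parts of $g$ and using \eqref{eq:reduce}, we find
\[
\lambda^{-3/2}\int\psi_sg=h\cdot S_n-sa_n\kappa\,h^\top Jh+o_P(a_n),\qquad
S_n=\lambda^{-1/2}\int\dot f(x)P(\beta_x)\,dx-\kappa V(\infty)\,q .
\]
The left side is monotone in $s$, so this expansion is uniform in $s\in[0,1]$. By \eqref{eq:env}, for each $h$,
\begin{equation}\label{eq:quad}
M_n(h)=\tfrac\kappa2\,h^\top Jh-h\cdot S_n/a_n+o_P(1).
\end{equation}

\medskip\noindent\textbf{Step 4: A central limit theorem for $S_n$.}
For fixed $j$, consider the vector
\[
\Big(\lambda^{-1/2}\int\dot f(x)P_j(\beta_x)\,dx,\ \int\sqrt f\,d\beta\Big).
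\]
Splitting both integrals over the intervals $S=[i\lambda,(i+1)\lambda)$ writes it as a sum of centered $(14j+1)$-dependent vectors. The term for $S$ has second moment at most $C\int_S(|\dot f|+f)$ and fourth moment at most $C\lambda\int_S(|\dot f|+f)$. Thus the sum of the second moments is bounded and Lyapunov's condition holds. The central limit theorem for arrays with a fixed range of dependence \cite{Or} applies.

Let $\gamma^{(j)}(t)=\E[P_j(\beta)P_j(\beta(t+\cdot))]$ and $\omega_j^2=\int\gamma^{(j)}$. The covariance of the first component is
\[
\int\gamma^{(j)}(t)\int\dot f(x)\dot f(x+\lambda t)^\top dx\,dt\longrightarrow\omega_j^2K .
\]
The second component has variance $1$, and the covariance between the two is
\[
\int\dot f(x)\,\E\Big[P_j(\beta)\int_{-7j}^{7j}\sqrt{f(x+\lambda t)}\,d\beta(t)\Big]dx\longrightarrow(\kappa_1+\dots+\kappa_j)\,q .
\]
By \eqref{eq:var} and Lemma~\ref{lem:decay}(a), replacing $P_j$ by $P$ changes the first component by at most $Ce^{-cj}$ in $L^2$, uniformly in $n$. Hence $\omega_j^2$ converges to a universal constant $\omega^2$, and
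\begin{equation}\label{eq:clt}
S_n\Rightarrow\mathcal N(0,\ \omega^2K-\kappa^2qq^\top).
\end{equation}
Define $\varrho=\omega^2/\kappa^2$, which is finite by Lemma~\ref{lem:kappa}. The same calculation for a Gaussian density $f$, with $\sqrt f$ in place of $\dot f$, gives the limit variance $\omega^2-\kappa^2$. Thus $\varrho\ge1$.

\medskip\noindent\textbf{Step 5: Conclusion.}
Put $h_n=J^{-1}S_n/(\kappa a_n)$, which is tight, and let $\hat h$ be the local parameter of $\hat\theta$. Since $M_n$ is convex, \eqref{eq:quad} holds uniformly on compact sets, by the convexity lemma of \cite{P91}. Fix $\delta>0$. There is $c_\delta>0$ such that, with probability tending to one,
\begin{equation}\label{eq:growth}
M_n(h)-M_n(h_n)\ge c_\delta|h-h_n|
\end{equation}
whenever $|h-h_n|=\delta$. By convexity, \eqref{eq:growth} then holds whenever $|h-h_n|\ge\delta$.

The remainder in \eqref{eq:diff} is quadratic. So the actual criterion, centered and scaled like $M_n$, differs from $M_n(h)$ by at most
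\[
\frac{n}{\sqrt N}\cdot\frac{C\lambda|\theta-\theta_0|^2}{a_n^2\lambda^{3/2}}\le C\lambda^{-1/2}|\theta-\theta_0|\,|h| .
\]
At $h_n$ this is $o_P(1)$. At $\hat h$ it is $O_P(1/(\sqrt n\,\lambda))|\hat h|=o_P(1)|\hat h|$, by \eqref{eq:prelim}. Since $\hat\theta$ minimizes the actual criterion,
\[
M_n(\hat h)-M_n(h_n)\le o_P(1)\,(1+|\hat h-h_n|).
\]
Together with \eqref{eq:growth}, this gives $\hat h-h_n\to0$ in probability.

If $\sqrt n\,\eps\to0$, we may take $a_n=1$ in \eqref{eq:an}, and \eqref{eq:clt} gives the Gaussian limit. In general we may take $a_n=t_n(1+\sqrt n\,\eps)$, where $t_n\to\infty$ sufficiently slowly. Then $h_n\to0$ in probability, and $\hat\theta-\theta_0=o_P(t_n(n^{-1/2}+\eps))$. Since this holds for every sufficiently slow $t_n$, the rate follows. \qed

\pf{Theorem~\ref{th:loc}}
Take $\theta_0=0$ and write $\lambda=\lambda_n$. In both cases $n\lambda^d\to0$, so for large $n$ every ball of radius $2\lambda$ has $\mu_\theta$-mass at most $1/n$. Then
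\begin{equation}\label{eq:exact}
\W(\hat\mu_n,\mu_\theta)=2\lambda-\int\max_{i\le n}(2\lambda-|y-X_i|)_+\,d\mu_\theta(y).
\end{equation}
Indeed, no coupling costs less than the right side. Conversely, send each $y$ within $2\lambda$ of the sample to a nearest observation. No observation receives more than $1/n$, and the remaining mass can be coupled at cost at most $2\lambda$ per unit.

Let $\varphi$ be the probability density proportional to $(2\lambda-|y|)_+$. By \eqref{eq:exact}, the MRWE maximizes
\[
\ell_n(\theta)=\frac1n\int f(y-\theta)\max_{i\le n}\varphi(y-X_i)\,dy
=\frac1n\sum_{i\in I}(f*\varphi)(X_i-\theta)+\int f(y-\theta)\{\pi_n(y)-\rho_n(y)\}\,dy .
\]
Here
\[
\rho_n=\frac1n\Big\{\sum_{i\in I}\varphi(\cdot-X_i)-\max_{i\in I}\varphi(\cdot-X_i)\Big\}\ge0
\]
accounts for overlaps between inliers, while $\pi_n\ge0$ is the contribution of the outliers and satisfies $\int\pi_n\le\eps$. The quantity $n\int\rho_n$ is at most the number of inliers within $4\lambda$ of another inlier. Hence $\E\int\rho_n\le Cn\lambda^d$.

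Let $\ell(\theta)=\int f(y-\theta)f(y)\,dy$. By the uniform law of large numbers, $\ell_n-\ell$ and its Hessian are bounded by $C\eps+o_P(1)$, uniformly on $\Theta$. By the Cauchy--Schwarz inequality, $\ell$ has a unique maximum at $0$. Its Hessian there is $-J_0$, where $J_0=\int\nabla f\,\nabla f^\top$. This matrix is finite because $|\nabla f|^2\le2\|\nabla^2f\|_\infty f$. It is positive definite because a density cannot be constant along a direction. So if $\eps_0$ is small enough, then with probability tending to one the MRWE lies inside a ball around $0$ on which $\nabla^2\ell_n\preceq-J_0/2$. Consequently $|\hat\theta_n^\lambda|\le C|\nabla\ell_n(0)|$, and $\hat\theta_n^\lambda=(J_0+o_P(1))^{-1}\nabla\ell_n(0)$ if $\eps\to0$.

It remains to expand
\[
\nabla\ell_n(0)=-\frac1n\sum_{i\in I}(\nabla f*\varphi)(X_i)+\int\rho_n\nabla f+O(\eps).
\]
The summands are centered, because $\ell*\varphi$ is even. Also $\E\nabla f(X_i)=0$, and $\nabla f*\varphi\to\nabla f$ uniformly. Hence the first term equals $-n^{-1}\sum_{i\in I}\nabla f(X_i)+o_P(n^{-1/2})$.

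If $n^{3/2}\lambda^d\to0$, the second term is $o_P(n^{-1/2})$ by the bound on $\E\int\rho_n$. If instead $f$ is even, the second term is centered by symmetry. Resampling one inlier changes it by at most $C/n$, and leaves it unchanged outside an event of probability $O(n\lambda^d)$. The Efron--Stein inequality then bounds its variance by $C\lambda^d=o(1/n)$, so it is again $o_P(n^{-1/2})$. Both claims follow. \qed

\begin{thebibliography}{99}
\small
\bibitem{AGGT} V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
\bibitem{BBR} F. Bassetti, A. Bodini and E. Regazzini (2006). On minimum Kantorovich distance estimators. \emph{Statist. Probab. Lett.} 76.
\bibitem{BHHJ} A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85.
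\bibitem{BJGR} E. Bernton, P. E. Jacob, M. Gerber and C. P. Robert (2019). On parameter estimation with the Wasserstein distance. \emph{Inf. Inference} 8.
\bibitem{BL} S. G. Bobkov and M. Ledoux (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} 31.
\bibitem{CGR} M. Chen, C. Gao and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
\bibitem{DFM} J. Dedecker, A. Fischer and B. Michel (2026). Concentration of the empirical measure in Wasserstein distance: bounds involving the covering dimension. arXiv:2601.11133.
\bibitem{DL} D. L. Donoho and R. C. Liu (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16.
\bibitem{FG} N. Fournier and A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162.
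\bibitem{GZ} E. Gin\'e and J. Zinn (1986). Empirical processes indexed by Lipschitz functions. \emph{Ann. Probab.} 14.
\bibitem{GGK} Z. Goldfeld, K. Greenewald and K. Kato (2020). Asymptotic guarantees for generative modeling based on the smooth Wasserstein distance. arXiv:2002.01012.
\bibitem{JPBP} P. M. Jacobs, L. Patel, A. Bhattacharya and D. Pati (2026). Robust simulation based inference through robust optimal transport. arXiv:2605.18741.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.
\bibitem{MLLL} Y. Ma, H. Liu, D. La Vecchia and M. Lerasle (2023). Inference via robust optimal transportation: theory and methods. arXiv:2301.06297.
\bibitem{Mas} P. Massart (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18.
\bibitem{MGSSY} D. Mukherjee, A. Guha, J. Solomon, Y. Sun and M. Yurochkin (2021). Outlier-robust optimal transport. \emph{ICML}.
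\bibitem{NDSB} K. Nadjahi, A. Durmus, U. \c{S}im\c{s}ekli and R. Badeau (2019). Asymptotic guarantees for learning generative models with the sliced-Wasserstein distance. arXiv:1906.04516.
\bibitem{NGC} S. Nietert, Z. Goldfeld and R. Cummings (2022). Outlier-robust optimal transport: duality, structure, and statistical analysis. \emph{AISTATS}.
\bibitem{Or} S. Orey (1958). A central limit theorem for $m$-dependent random variables. \emph{Duke Math. J.} 25.
\bibitem{P80} D. Pollard (1980). The minimum distance method of testing. \emph{Metrika} 27.
\bibitem{P91} D. Pollard (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7.
\bibitem{RY} D. Revuz and M. Yor (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
\bibitem{Sch} E. Schertzer (2018). Renewal structure of the Brownian taut string. \emph{Stochastic Process. Appl.} 128.
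\bibitem{Top} D. M. Topkis (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26.
\bibitem{vdV} A. W. van der Vaart (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{thebibliography}

\end{document}
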